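# Optimal Sample Complexity of Model Selection for Topic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many documents are needed to count the topics of a Latent Dirichlet Allocation (LDA) model? For a large vocabulary of size $V$, Gutiérrez (2013) stated that $O(\epsilon^{-2}\ln(V/\delta))$ samples suffice to count the topics of proportion above $\epsilon$, with failure probability $\delta$. We show that the optimal number is $\Theta(\epsilon^{-1}\ln(1/(\epsilon\delta)))$, with no restriction on the number of topics $K$. For smaller vocabularies, down to $K/\sqrt\delta$ times a logarithmic factor, we determine the optimal number up to logarithms. When all proportions exceed $\epsilon$, it is $\epsilon^{-1}(1+K^2/(V\delta))^{1/\beta_0}$, where $\beta_0$ is the concentration of the topic prior. Finally, when $\beta_0$ is proportional to $V$ and $K$ is at most a constant $\bar K$, the optimal number is $\Theta(V^{1-1/\bar K})$, which is sublinear in the vocabulary. All upper bounds are attained in polynomial time.

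## 1 Introduction

Before Latent Dirichlet Allocation (Blei et al., 2003) can be fitted to a corpus, its number of topics must be chosen. Gutiérrez (2013) proposed to find this number without learning the topics, by using the fact that LDA draws its topics at random. Proposition 1.1 of that paper states that, for $K<V$ and $V$ large enough, $O(\ln(V/\delta)/\epsilon^2)$ samples determine the number $K_\epsilon$ of topics whose expected proportion exceeds $\epsilon$.

In this paper we find the optimal sample size for this problem. Our procedures use the nonnegativity of the word co-occurrence matrix in place of its singular values. Our lower bounds hold for every estimator, under the same random topics. Throughout, $\alpha_0$ and $\beta_0$ are the concentrations of the document and topic priors, and documents have $L$ words.

**Proposition 1.1.** *Fix $\alpha_0,\beta_0>0$, $L\ge2$ and $\theta\in(0,1)$. Let $\ell=\ln(20/(\epsilon\delta))$ and $V\ge C\ell^6/(\epsilon^2\delta)$. Whatever the number of topics, $N\ge C\ell/\epsilon$ documents suffice to compute, in time polynomial in $1/(\epsilon\delta)$, an estimate $\hat K$ such that*
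$$\mathbf P(K_\epsilon\le \hat K\le K_{\theta\epsilon})\ge1-\delta .$$
*For $\epsilon\le1/20$ and $\delta\le\delta_0$, every estimator with this guarantee needs $c\ell/\epsilon$ documents.*

This replaces $\epsilon^{-2}$ by $\epsilon^{-1}$, and it removes both the growth with $V$ and the condition $K<V$.

For smaller vocabularies there is a second obstacle: two topics may put almost all their mass on the same word. Let $N^*$ be the least $N$ for which some estimator achieves $\mathbf P(K_\epsilon\le\hat K\le K)\ge1-\delta$ for all $K\le\bar K$ and all topic proportions.

**Proposition 1.2.** *Fix $\alpha_0,\beta_0>0$ and $L\ge2$. Put*
$$\kappa=\min(\bar K,1/\epsilon),\qquad \Lambda=1+\frac{\kappa^2}{V\delta},\qquad \lambda=\ln\frac{20\bar K}{\epsilon\delta}.$$
*If $\kappa\ge20$, $\delta\le\delta_0$ and $V\ge C\bar K\lambda^4/\sqrt\delta$, then*
$$c\,\frac{\Lambda^{1/\beta_0}}{\epsilon}\le N^*\le\lambda^C\,\frac{\Lambda^{1/\beta_0}}{\epsilon}.$$
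*The upper bound is attained in time polynomial in the sample size. For the lower bound, the condition on $V$ can be weakened to $V\ge\max(\kappa,C\ln(\kappa/\delta))$.*

Take $\bar K=1/\epsilon$ and $V=2/\epsilon$. Then $N^*\ge c\,\epsilon^{-1-1/\beta_0}$. So for $\beta_0<1$ the bound $O(\ln(V/\delta)/\epsilon^2)$ is false unless "$V$ large enough" is allowed to depend on $\epsilon$.

These two results hold $\beta_0$ fixed. The third gives the dependence on $\beta_0$ for a bounded number of topics.

**Proposition 1.3.** *Fix $\bar K\ge2$, $L\ge1$, $\alpha_0,B>0$, $\delta\in(0,1/4]$ and $0<\epsilon<\epsilon_0(\bar K)$. If $C\le\beta_0\le BV$, then*
$$c\,\beta_0^{1-1/\bar K}\le N^*\le C\beta_0^{1-1/\bar K}.$$

### 1.1 Limitations of existing guarantees

Spectral guarantees depend on the least singular value $\sigma_K(\Phi)$ of the word-topic matrix. When all proportions exceed $\epsilon$, Anandkumar et al. (2012) ask for order $\epsilon^{-2}\sigma_K(\Phi)^{-4}$ samples. The model selection analysis of Cheng et al. (2015), the closest successor to Gutiérrez (2013), leads to the same order for fixed $L$ and $\delta$. By Corollary 4.2, this is the square of the rate in Proposition 1.2, up to logarithms.

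Bing et al. (2020) estimate $K$ when every topic has an anchor word, that is, a word used by no other topic. Dirichlet topics have no exact anchor words. Ding et al. (2015) observed that they have approximate ones when $V$ is large, and Theorem 3.2 is a quantitative result of that kind.

Huang et al. (2018) learn a co-occurrence matrix of bounded rank from $O(V)$ samples. They also point out that, in the worst case, telling rank one from rank two takes $\Omega(V)$ samples. Proposition 1.3 shows that the Dirichlet prior removes this barrier.

More recently, Nguyen and Ho (2026) gave minimax rates for recovering nearby topics with $K$ and $V$ fixed. Gassiat and Naulet (2026) studied order estimation for Gaussian mixtures, where the inverse square of the least weight is necessary.

### 1.2 Outline

Section 2 describes the model. Section 3 proves bounds for Dirichlet random matrices and sample moments. Section 4 gives the procedures, the lower bounds, and a consequence for spectral methods.

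### 1.3 Notation

For sets of words $S,T$, write $x(S)=\sum_{i\in S}x_i$ and $M(S,T)=\sum_{i\in S,j\in T}M_{ij}$. The $r$th largest entry of $\phi$ is $\phi_{(r)}$, and $(b)_n=b(b+1)\cdots(b+n-1)$. The positive constants $c,C,\delta_0$ depend only on the quantities fixed in the proposition being proved, and $c,C$ may change from line to line. We write $\asymp$ for equality up to such constants.

## 2 Background

### 2.1 Latent Dirichlet Allocation

Let $\beta=\beta_0/V$. The topics $\phi_1,\dots,\phi_K$, which form the columns of $\Phi$, are independent $\mathrm{Dir}(\beta,\dots,\beta)$ vectors. Let $p$ be the vector of expected topic proportions, with all $p_k>0$. Each of $N$ documents draws $\mathbf h\sim\mathrm{Dir}(\alpha_0p)$ and then $L$ independent words from $\Phi\mathbf h$.

We use the following standard facts (Blackwell and MacQueen, 1973; Pitman, 2006).

**Fact 2.1.**

(a) *Independent $\mathrm{Gamma}(b_i)$ variables, divided by their sum, form a $\mathrm{Dir}(b_1,b_2,\dots)$ vector independent of that sum. Hence one coordinate of a Dirichlet vector is independent of the renormalized remaining coordinates, which are again Dirichlet.*

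(b) *Let $\nu$ be a probability vector. Repeated draws from a $\mathrm{Dir}(b\nu)$ vector can be generated as follows: draw $i+1$ copies each given earlier draw with probability $1/(b+i)$, and is otherwise a fresh sample from $\nu$. Copying partitions $n$ draws into blocks, and a partition $\Pi$ has probability $b^{|\Pi|}\prod_{I\in\Pi}(|I|-1)!/(b)_n$.*

(c) *If $h<V$ entries of a topic are removed in size-biased order, the remaining mass is $\prod_{r\le h}(1-W_r)$, with independent $W_r\sim\mathrm{Beta}(1+\beta,\beta_0-r\beta)$.*

Apply (b) to the topic labels within a document. Its positions split into blocks, called *tables*, by a law that does not involve $p$. Each table then chooses its topic independently from $p$.

### 2.2 Moments of the data

Let $m=\sum_kp_k\phi_k$ be the law of the first word of a document, and let $Q$ be the joint law of the first two. The second moments of $\mathbf h$ give the identity of Anandkumar et al. (2012):
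$$M:=(1+\alpha_0)Q-\alpha_0mm^T=\sum_kp_k\phi_k\phi_k^T. \tag{1}$$
We write $\hat m,\hat Q$ for the empirical frequencies, and $\hat M=(1+\alpha_0)\hat Q-\alpha_0\hat m\hat m^T$.

### 2.3 Assumptions

As in the procedure of Gutiérrez (2013), $\alpha_0$ and $\beta_0$ are inputs. We assume they are known exactly, while $K$, $p$ and $\Phi$ are unknown. Probabilities are over both the topics and the corpus, and $\epsilon,\delta\in(0,1)$. A topic is *relevant* if $p_k>\epsilon$. When all topics are relevant, each of our guarantees says that $\hat K=K$.

## 3 Bounds for Dirichlet Random Matrices

In this section $\alpha_0$ and $\beta_0$ are fixed. By exchangeability, the ranking of the words in a topic is uniform and independent of the sorted weights.

### 3.1 Bounds for a single topic

**Lemma 3.1.** *Let $\phi,\phi'$ be independent topics and $0<y<1$.*

(a) $\mathbf P\big(\sum_{r>h}\phi_{(r)}>y\big)\le(\beta_0\ln(1/y))^h/h!$.

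(b) *If $V\ge\beta_0\ln(1/y)$, then $\mathbf P(\phi_{(r)}\phi'_{(r)}\le y)\le y^{\beta_0}(C\ln(e/y))^{2r}$.*

*Proof.* (a) We may assume $h<V$. Each $W_r$ in Fact 2.1(c) stochastically dominates $\mathrm{Beta}(1,\beta_0)$. So $-\beta_0\sum_{r\le h}\ln(1-W_r)$ dominates a $\mathrm{Gamma}(h)$ variable, which is below $x$ with probability at most $x^h/h!$. Removing the $h$ largest entries leaves no more mass than removing any other $h$.

(b) Write $\phi=\gamma/Z$ as in Fact 2.1(a). For $y\le x<1/2$, put $b=\ln(1/(2x))$, so that $\beta b\le1$. We have $\mathbf P(\gamma_i\le x)\le x^\beta/\Gamma(1+\beta)\le e^{-\beta b}$. Comparison with a binomial variable gives
$$\mathbf P(Z\le1)\,\mathbf P(\phi_{(r)}\le x)\le\mathbf P(\gamma_{(r)}\le x)\le e^{-\beta_0b}\sum_{s<r}\binom Vs(e^{\beta b}-1)^s\le(2x)^{\beta_0}(1+2\beta_0b)^{r-1}.$$
Thus $\mathbf P(\phi_{(r)}\le x)\le Cx^{\beta_0}(C\ln(e/y))^{r-1}$ for all $x\in[y,1]$. Now split into the cases $\phi_{(r)}\in(e^{-j-1},e^{-j}]$ for $0\le j<\lfloor\ln(1/y)\rfloor$, each of which forces $\phi'_{(r)}\le ye^{j+1}$, and the case $\phi_{(r)}\le ey$. Summing proves the claim. ∎

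### 3.2 Overlaps between topics

With $\bar K,\kappa,\Lambda,\lambda$ as in Proposition 1.2, set
$$a=\lceil C_0\lambda\rceil,\qquad y=a^{-1}(a^{11}\Lambda)^{-1/\beta_0},\qquad N_0=\lceil a^{25}/(\epsilon y)\rceil. \tag{2}$$
By taking $C_0$ large, we make $\ln(\bar KN_0/\delta)$ as small a fraction of $a$ as we wish.

The *support* $A_k$ is the set of the $a$ heaviest words of topic $k$, and its heaviest word is $i_k$. A word is *private* if it lies in exactly one support. Join two topics when their supports meet, and consider the connected components of this graph.

**Theorem 3.2.** *If $K\le\bar K$ and $V\ge10\bar Ka^4/\sqrt\delta$, the following hold together with probability at least $1-\delta/2$.*

1. *$\phi_k(A_k^c)\le\delta/(16N_0)$ for all $k$.*
2. *No two supports share two words. If each pair among three distinct words lies in a support, then all three lie in one support.*
3. *Every component has at most $a-2$ topics.*
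4. *If $k\ne l$ are relevant topics in one component, each has at least two private words other than its heaviest word. The second largest weights $t_k,t_l$ of such words satisfy $t_kt_l\ge y$.*

*Proof.* By Lemma 3.1(a), part 1 fails with probability at most $Ke^{-a}\le\delta/8$.

The supports are independent uniform $a$-sets. Put $q=a^2/V$. Two given supports meet with probability at most $q$, and share two words with probability at most $q^2$. Three given supports meet pairwise in three distinct words with probability at most $q^3$. So part 2 fails with probability at most $(Kq)^2+(Kq)^3\le\delta/8$.

By Cayley's formula, two given topics lie in one component of size $s+2$ with probability at most
$$\binom Ks(s+2)^sq^{s+1}\le e^2q(eKq)^s.$$
Since $eKqa^2\le1/2$, summing over pairs and over $s\ge a-3$ bounds the failure probability of part 3 by $\delta/8$.

Given parts 2 and 3, a topic in a component of size $s+2$ has at most $s+1$ shared words. Its $s+4\le a$ heaviest words therefore include two private words other than the heaviest. The sorted weights are independent of the components. By Lemma 3.1(b) with $r=s+4$, the probability that parts 2 and 3 hold and part 4 fails is at most
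$$\kappa^2\sum_{s\ge0}e^2q(eKq)^sa^{2s+8}y^{\beta_0}\le\frac{15\kappa^2a^{10}y^{\beta_0}}V\le\frac{15\delta}a\le\frac\delta8.\qquad∎$$

The next lemma goes in the opposite direction. Give each of $J+1$ topics an independent *size*, uniform on $[1,4]$. Call two topics *$t$-twins* if both sizes are at most $2$ and some word has probability at least $1-t$ in both.

**Lemma 3.3.** *Let $1\le J\le V$, $t\le1/4$ and $V\ge2+\beta_0\ln(1/t)$. A given pair are $t$-twins with probability $\varpi\asymp t^{2\beta_0}/V$. The number $X$ of twin pairs satisfies $\mathbf EX^2\le\mathbf EX\,(C+\mathbf EX)$.*

*Proof.* Since $1-\phi(i)\sim\mathrm{Beta}(\beta_0-\beta,\beta)$ and $t^{-\beta}\le e$, we have $z:=\mathbf P(\phi(i)\ge1-t)\asymp t^{\beta_0}/V$. Hence $\varpi=Vz^2/9$. Two pairs with one topic in common are both twins with probability $Vz^3/27\le\varpi z$. Disjoint pairs are independent. So $\mathbf EX^2\le\mathbf EX(1+2Jz+\mathbf EX)$, and $Jz\le C$. ∎

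### 3.3 Sample concentration lemma

**Lemma 3.4.** *Fix any topics, sets of words $S,T$, $\xi\in(0,1]$ and $\tau\ge1$. Put $u=C\tau/(\xi N)$. With probability at least $1-6e^{-\tau}$,*
$$|\hat m(S)-m(S)|\le\xi m(S)+u,\qquad|\hat M(S,T)-M(S,T)|\le\xi\big(M(S,T)+m(S)m(T)\big)+u.$$

*Proof.* Let $\xi'=\xi/(1+4\alpha_0)$ and $u'=2\tau/(\xi'N)$. By Bernstein's inequality, the frequency of an event of probability $z$ is within $\xi'z+u'$ of $z$, except with probability $2e^{-\tau}$. Apply this to $\hat m(S)$, $\hat m(T)$ and $\hat Q(S,T)$. Since $\hat m(S)\le\min(1,2m(S)+u')$, the product $\hat m(S)\hat m(T)$ has error at most $3\xi'm(S)m(T)+3u'$. Substitute in (1). ∎

## 4 Applications

### 4.1 Topic number estimation for large vocabularies

We look for small sets of words that carry nearly all of one topic. To avoid losing a logarithm, we first use half of the data to reduce the candidate sets to $e^{O(\ell)}$.

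Let $\zeta=\min(1/30,(1-\theta)/5)$, $h=\lceil C_1\ell/\ln\ell\rceil$ and $\Delta=C_2\ell$. Use exactly $N=2\lceil C_3\ell/\epsilon\rceil$ documents. The constants are chosen large, in this order.

1. For each $n\le N/2$, form a graph $G_n$ on the words observed in the first two positions of the first $n$ documents, with one edge per document. Delete words that occur there more than $\Delta$ times.
2. Let $\mathcal F$ consist of all subsets of the connected vertex sets of size at most $h$ in these graphs.
3. Compute $\hat m,\hat M$ from the other $N/2$ documents. Accept $S\in\mathcal F$ if
$$\hat m(S)\ge(1-\zeta)\epsilon,\qquad\hat M(S,S)\ge(1-\zeta)\hat m(S),$$
$$\hat M(T,T)\le\hat m(T)^2/\hat m(S)+\zeta\hat m(S)\quad\text{for all }T\subseteq S.$$
4. Greedily choose a maximal family of accepted sets in which every pair satisfies $\hat m(S\cap S')<\frac13\max(\hat m(S),\hat m(S'))$. Return its size.

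*Proof of the upper bound in Proposition 1.1.* Before choosing $C_1,C_2,C_3$, fix $\xi>0$ sufficiently small in terms of $\zeta$. Each of the seven events required below fails with probability at most $\delta/10$.

*The topics.* In this proof only, let $a=\lceil C\ell\rceil\ge h$ with $C$ large, and let $A_k$ be the $a$ heaviest words of topic $k$. Put $\eta=\xi\epsilon/a^2$, and call a topic *large* if $p_k\ge\eta$. We require four events.

- Every large topic has $\phi_k(A_k^c)\le\eta$. This follows from Lemma 3.1(a).
- The $h$ heaviest words of every relevant topic have mass at least $1-\xi$. This also follows from Lemma 3.1(a), as $(\beta_0\ln(1/\xi))^h/h!\le e^{-\ell}$.
- The sets $A_k$ of large topics are disjoint. This fails with probability at most $a^2/(\eta^2V)\le C\ell^6/(\epsilon^2V)$.
- The remaining topics contribute at most $(a-1)\eta$ to every $m_i$.

For the last event, write their contribution as $\eta Y_i$. Then $Y_i$ is a sum of independent variables in $[0,1]$, with mean at most $1/(V\eta)\le1/2$. So $\mathbf E(e^{Y_i}-1)\le4/(V\eta)$. Markov's inequality, summed over $i$, bounds the failure probability by $4/(\eta(e^{a-1}-1))$.

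Define $m^\circ,M^\circ$ as $m,M$, but keep only the large topics and set each $\phi_k$ to zero outside $A_k$. Then for $|T|\le a$,
$$0\le m(T)-m^\circ(T)\le\xi\epsilon,\qquad0\le M(T,T)-M^\circ(T,T)\le2\xi\epsilon. \tag{3}$$

*The candidates.* Walking around a spanning tree shows that a vertex lies in at most $\Delta^{2h}$ connected sets of size at most $h$. Hence $|\mathcal F|\le N^2(2\Delta^2)^h\le N^2e^{C\ell}$, which also gives the running time.

Let $k$ be relevant, let $H$ be its $h$ heaviest words, and take $n=\lceil C'\ell/p_k\rceil\le N/2$. By (1), $Q\ge p_k\phi_k\phi_k^T/(1+\alpha_0)$ entrywise. So, before deletions, $G_n$ has an edge between any two subsets of $H$ of $\phi_k$-mass at least $\xi$, except with probability $4^he^{-C'\ell\xi^2/(1+\alpha_0)}$. This is at most $e^{-\ell}$ for large $C'$. Also $m(H)\le2p_k$ by (3). For large $C_2$, the Chernoff bound therefore shows that no word of $H$ is deleted, except with probability $e^{-\ell}$. We require both events for all relevant $k$.

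Add the components of the graph induced on $H$ one at a time. Their total $\phi_k$-mass must jump from below $\xi$ to above $\phi_k(H)-\xi$. The component causing the jump contains an edge, so its words are observed. Thus $\mathcal F$ contains a set $S_k\subseteq A_k$ with $\phi_k(S_k)\ge1-3\xi$.

*The tests.* The family $\mathcal F$ is determined by the first half of the data. For large $C_3$, Lemma 3.4 and (3) give our last event: for all $T\in\mathcal F$,
$$|\hat m(T)-m^\circ(T)|,\ |\hat M(T,T)-M^\circ(T,T)|\le5\xi\,(m^\circ(T)+\epsilon).$$
For $T\subseteq S_k$ we have $M^\circ(T,T)=p_k\phi_k(T)^2\le m^\circ(T)^2/m^\circ(S_k)$. Also $M^\circ(S_k,S_k)\ge(1-3\xi)m^\circ(S_k)$ and $m^\circ(S_k)\ge(1-3\xi)\epsilon$. So every $S_k$ is accepted.

Conversely, let $S$ be accepted, and put $\mu=m^\circ(S)\ge(1-\zeta-O(\xi))\epsilon$. Let $T$ be a union of pieces $S\cap A_k$ of large topics, and put $x=m^\circ(T)/\mu$. Since $M^\circ(S,S)=M^\circ(T,T)+M^\circ(S\setminus T,S\setminus T)$, the tests imply
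$$1-\zeta\le x^2+(1-x)^2+2\zeta+O(\xi).$$
Hence $x\notin[3\zeta,1-3\zeta]$. Adding pieces one at a time, we find a piece with share above $1-6\zeta$, and therefore above $1-3\zeta\ge0.9$. Call its topic $k$ the *owner* of $S$. Then $p_k\ge(1-3\zeta)\mu>\theta\epsilon$. Moreover $M^\circ(S,S)\le\mu(\phi_k(S\cap A_k)+0.1)$, so the second test gives $\phi_k(S\cap A_k)\ge0.8$.

If accepted sets $S,S'$ have the same owner $k$, then $m^\circ(S\cap S')\ge0.6p_k\ge0.54\max(\mu,\mu')$. If their owners differ, then $m^\circ(S\cap S')\le0.2\max(\mu,\mu')$. So step 4 returns the number of owners, which lies between $K_\epsilon$ and $K_{\theta\epsilon}$. ∎

### 4.2 Topic number estimation when topics overlap

Two topics may now share their dominant word, and must be told apart through rare words. Like Arora et al. (2013), we use normalized co-occurrence rows:
$$r_j(i)=M_{ji}/m_j=\sum_k\pi_{kj}\phi_k(i),\qquad\pi_{kj}=p_k\phi_k(j)/m_j.$$
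We collect entries no two of which can come from one topic. This is a noisy form of the fooling set argument of communication complexity (Kushilevitz and Nisan, 1997).

Take $a,y,N_0$ from (2), use $N_0$ documents, and put $\xi=a^{-12}$ and $u=\xi\epsilon y$.

1. Call a word $j$ *frequent* if $\hat m_j\ge\epsilon y/2$. For frequent $j$ and any $i$, set
$$e_j(i)=2\xi\hat m_i+\frac{2u}{\hat m_j},\qquad r_j^\pm(i)=\frac{\hat M_{ji}/\hat m_j\pm e_j(i)}{1\mp0.1}.$$
2. Draw an *arrow* $j\to i$ if $j$ is frequent and $r_j^-(i)\ge a^{-4}$. It is a *loop* if $i=j$.
3. The word $i$ is a *probe* of the arrow $j\to i$. If $i\ne j$, so is every frequent $v\notin\{i,j\}$ with $r_v^-(i)>0$ and $r_j^-(v)>0$.
4. Call $j\to i$ and $j'\to i'$ *separated* if $r_{j'}^+(v)<a^{-6}r_j^-(v)$ for some probe $v$ of $j\to i$, or if this holds with the arrows exchanged.
5. List the non-loops by decreasing $\hat m_j$, and then the loops. Keep each arrow that is separated from all those kept before it. Return the number kept.

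Arrows and probes involve only observed words, so the running time is polynomial in $N_0$.

*Proof of the upper bound in Proposition 1.2.* Condition on topics satisfying Theorem 3.2. Restrict each $\phi_k$ to $A_k$ and renormalize. This changes the law of the words we use by at most $\delta/8$ in total variation, and it preserves parts 2–4. We may therefore assume that $\phi_k$ vanishes outside $A_k$. In particular $\phi_k(i_k)\ge1/a$.

Except with probability $\delta/4$, the bounds of Lemma 3.4 hold with our $\xi,u$ for all pairs of the at most $Ka$ words in the supports. For frequent $j$, dividing by $\hat m_j$ gives $|\hat M_{ji}/\hat m_j-r_j(i)|\le r_j(i)/10+e_j(i)$. Hence, entrywise,
$$0.8r_j-2e_j\le r_j^-\le r_j\le r_j^+\le2r_j+3e_j,\qquad e_j\le6\xi. \tag{4}$$

*No overcounting.* The *owner* of $j\to i$ is a topic $k$ maximizing $\pi_{kj}\phi_k(i)$. A word lies in at most $a$ supports, so $\pi_{kj}\ge a^{-5}$.

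For a non-loop, part 2 of Theorem 3.2 shows that the owner is the only topic containing both $j$ and $i$. It also shows that the owner is the only topic containing both $j$ and any given probe $v$. Thus $\pi_{kj},\phi_k(i)\ge a^{-4}$ and $r_j(v)\le\phi_k(v)$. For a loop, the only probe satisfies $r_j(v)\le a\phi_k(v)$.

If $j'\to i'$ has the same owner, then in both cases $r_{j'}(v)\ge a^{-5}\phi_k(v)\ge a^{-6}r_j(v)$. So separated arrows have different owners, and $\hat K\le K$.

*No undercounting.* We designate one arrow for each relevant topic $k$.

- If $k$ is the only relevant topic in its component, take the loop $i_k\to i_k$. Here $\epsilon/a\le m_{i_k}\le ap_k$, so $r_{i_k}(i_k)\ge a^{-3}$.
- Otherwise let $j_k,j_k'$ be its two heaviest private words other than $i_k$, and take $j_k\to i_k$. Both words have $m$-mass at least $\epsilon t_k\ge\epsilon y$, and both have row $\phi_k$.

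The rows just mentioned are frequent, and by (4) the designated pairs are arrows. No arrow is separated from itself. So there is a kept arrow $b(k)$ that is not separated from the designated arrow of $k$, and comes no later in the list. It suffices to show that $k\mapsto b(k)$ is injective.

Suppose $b(k)=b(l)=(j\to i)$ with $k\ne l$. If $r_j(i_k)=0$, then $r_j^+(i_k)\le18\xi<a^{-10}$, and the probe $i_k$ gives a separation. So $r_j(i_k)>0$, and likewise $r_j(i_l)>0$. Thus $k$ and $l$ lie in one component. Their designated arrows are non-loops, so $j\to i$ is a non-loop and $\hat m_j\ge\hat m_{j_k}$.

By symmetry assume $t_l\ge t_k$. Each $w\in\{j,j_k,j_l\}$ has $\hat m_w\ge0.9\epsilon t_k$. Each $v\in\{j_l,j_l'\}$ has $\hat m_v\le1.1\phi_l(v)$ and $\phi_l(v)\ge t_l\ge y/t_k$. For these $w$ and $v$, therefore,
$$e_w(v)\le6\xi\,\phi_l(v). \tag{5}$$

By (4) and (5), $j_l'$ is a probe of $j_l\to i_l$, with $r_{j_l}^-(j_l')\ge\phi_l(j_l')/2$. If $j\notin A_l$, then $r_j(j_l')=0$, so $r_j^+(j_l')\le18\xi\phi_l(j_l')$ and this probe gives a separation. Hence $j\in A_l$.

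Next, $i\in A_l$, since otherwise $r_{j_l}(i)=0$ and the probe $i$ gives a separation. In the same way $i\in A_k$. So $l$ owns $j\to i$, and $i$ is not private.

Finally choose $v\in\{j_l,j_l'\}\setminus\{j\}$. Then $v\ne i$, $r_v(i)=\phi_l(i)\ge a^{-4}$, and $r_j(v)\ge a^{-4}\phi_l(v)$. By (4) and (5), $v$ is a probe of $j\to i$, with $r_j^-(v)\ge a^{-4}\phi_l(v)/2$. But $r_{j_k}(v)=0$, so
$$r_{j_k}^+(v)\le18a^{-12}\phi_l(v)<a^{-6}r_j^-(v).$$
This separates $b(k)$ from the designated arrow of $k$, a contradiction. Hence $\hat K\ge K_\epsilon$. Since $N_0\le\lambda^C\Lambda^{1/\beta_0}/\epsilon$, the proof is complete. ∎

### 4.3 Lower bounds

The following theorem completes Propositions 1.1 and 1.2. For the former, take $\bar K=\lceil1/\epsilon\rceil$.

**Theorem 4.1.** *Let $\kappa\ge20$ and $\delta\le\delta_0$. Suppose an estimator returns $K$ with probability at least $1-\delta$ whenever $K\le\bar K$ and all topics are relevant. Then:*

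(a) *$N\ge c\ln(\kappa/\delta)/\epsilon$.*

(b) *If $V\ge\max(\kappa,C\ln(\kappa/\delta))$, then $N\ge c\Lambda^{1/\beta_0}/\epsilon$.*

*Proof.* Put $J=\lfloor\kappa/10\rfloor$ and $w=5(J+1)\epsilon\le3/4$. Give one topic proportion $1-w$. Divide $w$ among either $J$ or $J+1$ *light* topics, in proportion to sizes in $[1,4]$. Every light proportion then lies in $(\epsilon,30\epsilon]$. Call the two laws $\mathbf P_J$ and $\mathbf P_{J+1}$. The estimator yields a count $\hat J$ of the light topics that errs with probability at most $\delta$ under each law, also when the sizes are random.

(a) Take all sizes equal. Reveal the tables, the $T$ tables that chose light topics, and the partition of those $T$ tables by topic. Given this information, the corpus has the same law in both models.

Let $U$ be $J+1$ minus the number of blocks. Under $\mathbf P_J$, given $T$, a partition with $s$ blocks has probability $J(J-1)\cdots(J-s+1)/J^T$. Hence
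$$\frac{d\mathbf P_J}{d\mathbf P_{J+1}}=\frac U{\mu_T},\qquad\mu_T=\mathbf E_{J+1}[U\mid T]=(J+1)(1+1/J)^{-T}\ge Je^{-T/J}.$$
Under $\mathbf P_{J+1}$, $U$ counts the unused light topics. Their indicators are negatively correlated given $T$, so $\mathbf E_{J+1}[U^2\mid T]\le\mu_T^2+\mu_T$.

By Markov's inequality, the event $\{\hat J=J,\ T\le2NLw\}$ has $\mathbf P_J$-probability at least $1/4$. Its $\mathbf P_{J+1}$-probability is at most $\delta$. Cauchy–Schwarz gives $1/16\le\delta(1+e^{15NL\epsilon}/J)$, which proves (a).

(b) We plant a pair of twins, merge them, and compare the result with $\mathbf P_J$. Take the sizes independent and uniform on $[1,4]$. For a large constant $D$, define
$$t^{2\beta_0}=DV\delta/J^2,\qquad n=\lceil t^{-2}\rceil.$$
Since $\Lambda\le1+400Dt^{-2\beta_0}$, it suffices to show $N>cn/\epsilon$. By (a), we may assume $n\ge C\ln(\kappa/\delta)$, and in particular $t\le1/4$. The condition on $V$ gives $(en)^\beta\le1.05$ and lets us use Lemma 3.3. Suppose $N\le cn/\epsilon$ with $c$ small. The constants $C$ below do not depend on $D$.

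*Planting.* Let $\mathbf P'$ be $\mathbf P_{J+1}$ conditioned on the last two light topics being $t$-twins. By Lemma 3.3, $\mathbf EX\asymp D\delta$. Symmetry and Cauchy–Schwarz give
$$\mathbf P'(\hat J\ne J+1)^2=\Big(\frac{\mathbf E_{J+1}[X;\ \hat J\ne J+1]}{\mathbf EX}\Big)^2\le\delta\,\frac{\mathbf EX^2}{(\mathbf EX)^2}\le\delta+\frac CD.$$
For $D$ large and $\delta_0$ small, it follows that $\mathbf P'(\hat J=J+1)\ge0.99$.

*Merging.* Let the twins be $\phi,\phi'$, with sizes $Z,Z'$, and put $\omega=Z/(Z+Z')$. Replace them by one topic $\psi=\omega\phi+(1-\omega)\phi'$ of size $Z+Z'$. Call the resulting law $\mathbf P''$. Only tables that chose a twin are affected, and their expected number is at most $60NL\epsilon$.

For such a table with $r\le L$ positions, let $f(x)=(x\phi+(1-x)\phi')^{\otimes r}$. The law of its words changes from $\omega f(1)+(1-\omega)f(0)$ to $f(\omega)$. The first-order terms cancel, and $\|f''\|_1\le L^2\|\phi-\phi'\|_1^2\le4L^2t^2$. So the corpus laws differ by at most $CN\epsilon t^2\le0.01$ in total variation.

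*Comparing with $\mathbf P_J$.* Give each light topic a list of $n$ independent words drawn from it. Its *mark* is its size together with its list. Generate the corpus by reading from these lists, extending them if necessary. Let $E$ be the event that no list needs extending and $\hat J=J+1$.

A light topic appears in at most $30cLn$ documents on average. By the Chernoff bound, some list needs extending with probability at most $J2^{-n/L}\le0.01$. Thus $\mathbf P''(E)\ge0.97$, while $\mathbf P_J(E)\le\delta$.

We now bound the density of the merged mark relative to an ordinary mark. On $[1,2]$, the density of a size is at most $C$ times the $\mathrm{Gamma}(\beta_0)$ density. With Gamma sizes and no conditioning, Fact 2.1(a) shows that
$$Z+Z'\sim\mathrm{Gamma}(2\beta_0),\qquad\psi\sim\mathrm{Dir}(2\beta,\dots,2\beta),\qquad\frac{\omega\phi(i)}{\psi(i)}\sim\mathrm{Beta}(\beta,\beta)\quad(i\le V)$$
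are all independent. For twins, the last ratio lies in $[1/4,3/4]$ at the heaviest word of $\psi$. This has probability at most $C/V$. So under $\mathbf P''$, the law of $(Z+Z',\psi)$ is at most $C/(V\varpi)\le Ct^{-2\beta_0}$ times the law $\mathrm{Unif}[1,4]\otimes\mathrm{Dir}(2\beta,\dots,2\beta)$.

Consider a list with $s$ distinct words, occurring $n_1,\dots,n_s$ times. Its probabilities under Dirichlet parameters $2\beta$ and $\beta$ have ratio
$$\frac{(\beta_0)_n}{(2\beta_0)_n}\prod_{i\le s}\frac{(2\beta)_{n_i}}{(\beta)_{n_i}}\le Cn^{-\beta_0}\big(2(en)^\beta\big)^s.$$
Since $n\ge t^{-2}$, the density of the merged mark is at most $C(2.1)^s$.

Each twin contributes on average at most $nt\le2/t$ list entries other than the common word. By Fact 2.1(a) and (b), $r$ such entries from one twin contain on average at most $C+\beta_0\ln(1+r)$ distinct words. Jensen's inequality gives $\mathbf E''s\le\bar s:=C+2\beta_0\ln(1/t)$. Hence $\mathbf P''(s>1.25\bar s)\le0.8$.

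Let $g$ be the density of the merged mark, set to zero where $s>1.25\bar s$. Since $2.1^{1.25}<e$, we have $g\le Ct^{-2\beta_0}$. Let $\bar g$ be the average of $g$ over the $J$ marks. Under $\mathbf P_J$ these marks are independent and $g$ has mean at most $1$, so $\mathbf E_J\bar g^2\le1+Ct^{-2\beta_0}/J$. The conditional probability of $E$ is symmetric in the marks. Therefore
$$0.17^2\le\mathbf P''(E,\ s\le1.25\bar s)^2=\big(\mathbf E_J[\bar g;E]\big)^2\le\delta\Big(1+\frac{Ct^{-2\beta_0}}J\Big)=\delta+\frac{CJ}{DV}.$$
Since $J\le V$, this is false for $D$ large and $\delta_0$ small. ∎

### 4.4 Topic number estimation for large $\beta_0$

When $\beta_0$ is large, repeated words reveal the power sums $s_r(p)=\sum_kp_k^r$. Collision statistics, and lower bounds built from matching power sums, are familiar from the estimation of Rényi entropy (Acharya et al., 2015). Here the power sums belong to a hidden vector, and the lower bound must also cover co-occurrences within documents.

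*Proof of Proposition 1.3.* Pad $p$ with zeros to length $\bar K$.

*Upper bound.* Write $\phi_k=\gamma_k/Z_k$ as in Fact 2.1(a), and put $Y_i=\sum_kp_k\gamma_k(i)$. The $Y_i$ are independent, with $r$th cumulant $\beta(r-1)!\,s_r$. Hence
$$f_r:=\mathbf EY_i^r/\beta=(r-1)!\,s_r+g_r(\beta,s_1,\dots,s_{r-1}) \tag{6}$$
for a known polynomial $g_r$. The quantity $\beta_0^{-1}\sum_iY_i^r$ has mean $f_r$ and variance at most $f_{2r}/\beta_0\le C/\beta_0$. Each $Z_k/\beta_0$ has mean $1$ and variance $1/\beta_0$. So, with $F_r=\sum_im_i^r$, we have $\beta_0^{r-1}F_r-f_r\to0$ in probability as $\beta_0\to\infty$. This holds for all $r\le2\bar K$, uniformly in $p$ and in $\beta\le B$.

For $2\le r\le\bar K$, let $\hat F_r$ be the fraction of $r$-sets of documents whose first words all agree. Given $\Phi$, its mean is $F_r$. Sorting pairs of $r$-sets by their overlap bounds its variance by $C\sum_{j=1}^rN^{-j}F_{2r-j}$. If $N\ge D\beta_0^{1-1/\bar K}$ with $D\ge1$, then with probability tending to one,
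$$\mathrm{Var}(\beta_0^{r-1}\hat F_r\mid\Phi)\le C\sum_{j=1}^r\beta_0^{j-1}N^{-j}\le C/D.$$
For large $D$ and $\beta_0$, solving the triangular system (6) therefore estimates $s_2,\dots,s_{\bar K}$ to any prescribed accuracy, with probability at least $1-\delta$.

By Newton's identities these power sums determine the sorted vector $p$. By compactness the inverse map is uniformly continuous. The best fit on a fixed fine grid thus recovers the sorted $p$ to within $\epsilon/4$ in each entry. Counting fitted entries above $\epsilon/2$ gives $K_\epsilon\le\hat K\le K$.

*Lower bound.* Let $p$ have $\bar K-1$ distinct positive entries and one zero. Perturb the constant term of $\prod_k(z-p_k)$ slightly, so that the root at zero becomes positive. The new roots form a positive vector $q$, and $s_r(q)=s_r(p)$ for $1\le r<\bar K$. Let $\epsilon_0$ be the least positive entry of $p$ and $q$.

Put $n=NL$, $x=n/\beta_0$ and $\rho=\beta_0x^{\bar K}$. If $N\le c\beta_0^{1-1/\bar K}$, then $x$ and $\rho$ are as small as we wish. We show that the two corpus laws differ by at most $C(x+\sqrt\rho)$ in total variation.

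Condition on the tables. Apply Fact 2.1(b) to the words of each topic, and let $\Pi$ be the resulting unlabelled partition of all $n$ positions. Each block receives an independent uniform word. So it suffices to compare the laws of $\Pi$.

Join two tables if they meet a common block, and call the components *clusters*. Let $z$ assign topics to tables, and let $n_k$ be the number of positions it gives to topic $k$. The probability of $(z,\Pi)$ vanishes unless $z$ is constant on clusters. In that case
$$P_p(z,\Pi)=H(\Pi)\prod_{\text{tables }\tau}p_{z_\tau}\prod_k\prod_{i=0}^{n_k-1}(1+i/\beta_0)^{-1},$$
where $H$ depends on neither $p$ nor $z$.

Let $G(v)=\int_0^v\ln(1+s/\beta_0)\,ds$. Then $\sum_{i<n_k}\ln(1+i/\beta_0)$ is within $x$ of $G(n_k)$, and $0\le G''\le1/\beta_0$. Replace this sum by the value at $n_k$ of the tangent to $G$ at $np_k$, which is $(\beta_0+n_k)\ln(1+xp_k)-np_k$. This gives a measure $\tilde P_p=e^RP_p$ with
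$$|R|\le\bar Kx+\sum_k(n_k-np_k)^2/\beta_0.$$
By Hoeffding's lemma, each $n_k-np_k$ is sub-Gaussian with variance proxy $nL$. Hölder's inequality then gives $\mathbf Ee^{|R|}\le1+Cx$. So $\|\tilde P_p-P_p\|_1\le Cx$, and the same holds for $q$.

The sum over $z$ now factorizes. If cluster $A$ has $j_A$ tables and $n_A\le Lj_A$ positions, then
$$\tilde P_p(\Pi)=H(\Pi)\,e^n\prod_k(1+xp_k)^{-\beta_0}\prod_A\sum_kp_k^{j_A}(1+xp_k)^{-n_A}.$$
Expand in powers of $x$ and use the matching power sums. The first product contributes $O(\rho)$ to $\ln(\tilde P_p/\tilde P_q)$. A cluster with $j<\bar K$ tables contributes $O(x^{\bar K-j})$.

A cluster with at least $j$ tables contains a tree of $j$ tables joined by $j-1$ copying events. Any specified set of $j-1$ copying events has probability at most $\beta_0^{1-j}$. So for $j\le\bar K$, the expected number of such clusters is at most $Cn^j\beta_0^{1-j}=C\beta_0x^j$.

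By Markov's inequality, with $P_p$-probability at least $1-C\sqrt\rho$, all clusters have fewer than $\bar K$ tables and $|\ln(\tilde P_p/\tilde P_q)|\le C\sqrt\rho$. Hence $\sum_\Pi\min(P_p,P_q)\ge1-C(x+\sqrt\rho)>1/2$. No estimator can have error at most $1/4$ in both models. ∎

### 4.5 Consequences for spectral methods

Gutiérrez (2013, Theorem 3.8) gives a lower bound of order $\sqrt{(V-K)/(\beta_0VK)}$ for $\sigma_K(\Phi)$. For fixed $\beta_0$, Section 3 determines the true order up to logarithms.

**Corollary 4.2.** *Fix $\beta_0$. Let $K\ge2$, $\delta\le\delta_0$, $V\ge CK\ln^4(K/\delta)/\sqrt\delta$ and $\Lambda=1+K^2/(V\delta)$. Then*
$$\mathbf P\Big(\sigma_K(\Phi)<\frac{\Lambda^{-1/(2\beta_0)}}{\ln^C(K/\delta)}\Big)\le\delta<\mathbf P\Big(\sigma_K(\Phi)\le C\Lambda^{-1/(2\beta_0)}\Big).$$

*Proof.* Apply Theorem 3.2 with $\bar K=K$, uniform $p$ and $\epsilon=1/(2K)$. Restrict the columns to their supports and renormalize. The resulting matrix $\Phi'$ has $\|\Phi-\Phi'\|\le\sqrt K/N_0\le ya^{-25}$. It splits into blocks with at most $a$ columns and $a^2$ rows.

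Let $v$ be supported on the columns of one block. All but at most one of these columns have a private entry at least $\sqrt y$, and for them $|v_k|\le\|\Phi'v\|/\sqrt y$. The columns sum to one, so $|\sum_kv_k|\le a\|\Phi'v\|$. Hence $\|v\|\le3a\|\Phi'v\|/\sqrt y$, and $\sigma_K(\Phi)\ge\sqrt y/(4a)$. This proves the first inequality.

For the second, take $t^{2\beta_0}=DV\delta/K^2$. If $t>1/4$, then $\Lambda$ is bounded and we use $\sigma_K(\Phi)\le1$. Otherwise Lemma 3.3 gives $\mathbf P(X>0)\ge\mathbf EX/(C+\mathbf EX)>\delta$, for $D$ large and $\delta_0$ small. A twin pair forces $\sigma_K(\Phi)\le2t$. ∎

## 5 Conclusions and Further Work

We have determined the number of documents needed to count the topics of an LDA model in three regimes. For large vocabularies, the cost is that of seeing each relevant topic at least once. For smaller vocabularies, it is set by the closest pair of topics. For a bounded number of topics and large $\beta_0$, it is set by $\bar K$-fold repetitions of words.

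Some gaps remain. The two sides of Proposition 1.2 differ by a power of a logarithm, which we have not optimized. Its upper bound does not cover $\bar K$ between $c\sqrt\delta\,V/\lambda^4$ and $V$, and Proposition 1.1 covers that range only when $V$ is large in terms of $\epsilon$ and $\delta$. We also leave open the optimal rates when document length grows, when $K$ and $\beta_0$ grow together, and when the concentrations are unknown.
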